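# A Short Proof of the Convergence of Best Discrete Linear $L_p$ Approximations as $p\to1$

Claude

*Autonomous unpublished manuscript*

Fischer proved that, for a matrix of full column rank, the best discrete linear $L_p$ approximation converges as $p\to1+$. The limit is the unique best $L_1$ approximation whose residuals minimize $\sum|r_j|\ln|r_j|$, and it lies in the relative interior of the set of $L_1$ solutions. We derive all of this from one passage to the limit in the normal equations and the inequality $\ln t\le t-1$. The proof needs no duality theory, no convexity of the limiting objective function, and no prior description of the set of $L_1$ solutions.

## 1. Introduction

Let $A$ be a real $m\times n$ matrix of rank $n$ with rows $a_1',\dots,a_m'$, let $y\in\mathbb R^m$, and write $r(x)=Ax-y$. For $1<p<\infty$ the function

$$\|r(x)\|_p^p=\sum_{j=1}^m|a_j'x-y_j|^p \tag{1.1}$$

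has exactly one minimizer $x(p)\in\mathbb R^n$. For $p=1$ there may be many. We denote their set by $M_1$ and the minimal value by $w_1$.

Fischer [3, Lemma 4.2 and Theorem 4.3] showed that the problem

$$\min_{x\in M_1}f(x),\qquad f(x)=\sum_{j=1}^m|r_j(x)|\ln|r_j(x)|, \tag{1.2}$$

has a unique solution, that this solution lies in the relative interior $\operatorname{ri}M_1$, and that it is the limit of $x(p)$ as $p\to1$. His proof uses the dual problems, Descloux's theorem on the strict Chebyshev solution, and strict complementarity in linear programming. Approximation by constants had been treated by Jackson [4]. Landers and Rogge [5] had proved convergence to the minimizer of $f$, the "natural" best $L_1$ approximant, in the setting of convex sets of integrable functions. For the rate of convergence, which we do not consider, see [2].

The simplest earlier proof known to us is the comparison of objective values that goes back to [5]. It shows quickly that every cluster point of $x(p)$ solves (1.2). Uniqueness and the assertion about $\operatorname{ri}M_1$ then require a separate study of that problem: a common sign pattern of the residuals on $M_1$, the strict convexity of $f$ there, and the infinite slope of $f$ at the relative boundary.

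In this paper we start from the normal equations, which makes that study unnecessary. In the limit they give a sharper inequality, from which minimality, uniqueness and the sign pattern are read off together. Sections 2 and 3 carry this out, and Section 4 compares the two arguments.

The ingredients have precedents. Jackson worked with the normal equation in his one-dimensional case. Testing the optimality conditions along a path against an arbitrary solution of the limit problem is the usual way to identify the limit of a central path (cf. McLinden [6]). Our limiting inequality (2.4) is a form of Csiszár's characterization of $I$-projections [1]. No result of these papers is used in the proof.

Throughout, $p\to1$ means $p\to1+$. We put $0\ln0=0$, so that $f$ is continuous on $\mathbb R^n$. We begin with a standard observation.

**Lemma 1.1.** *The vectors $x(p)$, $1<p<\infty$, are bounded, and their cluster points for $p\to1$ belong to $M_1$.*

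*Proof.* For every $x\in\mathbb R^n$, Hölder's inequality and the definition of $x(p)$ give

$$m^{1/p-1}\|r(x(p))\|_1\le\|r(x(p))\|_p\le\|r(x)\|_p\le\|r(x)\|_1 .$$

Since $\operatorname{rank}A=n$, this bounds $x(p)$. The second assertion follows on letting $p\to1$. ∎

## 2. The Limit of the Normal Equations

**Lemma 2.1.** *Let $x^*$ be a cluster point of $x(p)$ for $p\to1$, and let $z\in M_1$.*

(i) *If $r_j(z)\ne0$, then $r_j(x^*)$ is nonzero and has the same sign.*

(ii) *$f(x^*)\le f(z)$, with equality only if $z=x^*$.*

*Proof.* Replacing a pair $(a_j,y_j)$ by its negative changes neither $x(p)$, $M_1$, $f$ nor the assertions. We may therefore assume that $s=r(z)\ge0$. Write

$$S=\{j\mid s_j>0\},\qquad r=r(x(p)),\qquad r^*=r(x^*),\qquad h=p-1,$$

and let $p\to1$ along a sequence for which $x(p)\to x^*$.

The function (1.1) is differentiable for $p>1$, so $x(p)$ satisfies the normal equations $\sum_j|r_j|^h\operatorname{sgn}(r_j)\,a_j=0$. Their scalar product with $x(p)-z$ gives

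$$\sum_{j=1}^m|r_j|^{1+h}=\sum_{j\in S}s_j|r_j|^h\operatorname{sgn}(r_j). \tag{2.1}$$

We have $t^{1+h}\ge t+h\,t\ln t$ for $t\ge0$, because $e^v\ge1+v$. Also $\|r\|_1\ge\|s\|_1$, because $z\in M_1$. Hence

$$\sum_{j=1}^m|r_j|^{1+h}\ge\sum_{j\in S}s_j+h\,f(x(p)). \tag{2.2}$$

Fix any numbers $c_j>\max(r_j^*,0)$, $j\in S$. Eventually $r_j\le c_j$, and thus $|r_j|^h\operatorname{sgn}(r_j)\le c_j^h$. So (2.1) and (2.2) yield

$$f(x^*)=\lim f(x(p))\le\lim_{h\to0}\sum_{j\in S}s_j\,\frac{c_j^h-1}{h}=\sum_{j\in S}s_j\ln c_j . \tag{2.3}$$

If $r_j^*\le0$ for some $j\in S$, we could let this $c_j$ tend to $0$, and the right-hand side would tend to $-\infty$. This proves (i).

Letting $c_j$ decrease to $r_j^*$ for all $j\in S$, we now obtain

$$f(x^*)\le\sum_{j\in S}s_j\ln r_j^* . \tag{2.4}$$

Since $\ln t\le t-1$, and $\|r^*\|_1=\|s\|_1$ by Lemma 1.1, it follows that

$$f(x^*)-f(z)\le\sum_{j\in S}s_j\ln\frac{r_j^*}{s_j}\le\sum_{j\in S}(r_j^*-s_j)=-\sum_{j\notin S}|r_j^*|\le0. \tag{2.5}$$

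Equality in the second inequality requires $r_j^*=s_j$ for $j\in S$. Equality in the last requires $r_j^*=0=s_j$ for $j\notin S$. Thus $f(x^*)=f(z)$ implies $Ax^*=Az$, that is, $x^*=z$. ∎

## 3. Convergence of $x(p)$ and Characterization of the Limit

**Theorem 3.1** (Fischer). *Let $\operatorname{rank}A=n$. Then problem* (1.2) *has exactly one solution $x^*$, and*

$$\lim_{p\to1}x(p)=x^*\in\operatorname{ri}M_1 .$$

*Proof.* By Lemma 1.1 there is a cluster point $x^*\in M_1$. By Lemma 2.1(ii) it is the unique solution of (1.2). The same holds for any cluster point, so the bounded family $x(p)$ converges to $x^*$.

Let $K=\{j\mid r_j(x^*)\ne0\}$, and put $\sigma_j=\operatorname{sgn}r_j(x^*)$ for $j\in K$. By Lemma 2.1(i), $M_1$ is contained in the affine set

$$V=\{x\mid r_j(x)=0\text{ for }j\notin K\}.$$

On a neighborhood of $x^*$ in $V$, the norm $\|r(x)\|_1$ equals the affine function $\sum_{j\in K}\sigma_jr_j(x)$. This function has a local minimum on $V$ at $x^*$ and is therefore constant on $V$. Hence the neighborhood lies in $M_1$, and $x^*\in\operatorname{ri}M_1$. ∎

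## 4. Remarks and Examples

*The formulation in* [3]. The proof also describes the set of $L_1$ solutions:

$$M_1=\{x\mid r_j(x)=0\text{ for }j\notin K;\ \ \sigma_jr_j(x)\ge0\text{ for }j\in K\}. \tag{4.1}$$

The inclusion "$\subset$" is Lemma 2.1(i). The reverse inclusion holds because $\sum_{j\in K}\sigma_jr_j(x)=w_1$ on $V$.

Fischer writes the objective function as $\sum_{j\in J}\varepsilon_jr_j(x)\ln(\varepsilon_jr_j(x))$. Here $J$ is the set of indices for which the dual variable

$$u_j=p\,|r_j(x(p))|^{p-1}\operatorname{sgn}r_j(x(p))$$

tends to a limit $\varepsilon_j=\pm1$. Theorem 3.1 gives $u_j\to\sigma_j$ for $j\in K$, so $K\subset J$ and $\varepsilon_j=\sigma_j$ on $K$. By (4.1), his function equals $f$ on $M_1$. Theorem 3.1 is therefore his main theorem in full. The convergence of the remaining dual variables, an auxiliary result in [3], is neither needed nor proved here.

*Comparison with the argument by objective values.* In our notation that argument reads, for $z\in M_1$,

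$$w_1+h\,f(x(p))\le\|r(x(p))\|_p^p\le\|r(z)\|_p^p=w_1+h\,f(z)+o(h).$$

It shares Lemma 1.1 and the lower bound (2.2) with our proof. It ends with $f(x^*)\le\sum s_j\ln s_j$, which by itself excludes neither a second cluster point nor a cluster point on the relative boundary. In (2.4) the logarithm is taken of $r_j^*$ instead of $s_j$. The finiteness of this bound replaces both the sign argument and the analysis of $f$ at the boundary. The line (2.5), which is Gibbs' inequality, replaces the proof of strict convexity.

*Convex constraints.* Suppose that $x$ is restricted to a nonempty closed convex set $C\subset\mathbb R^n$, with $x(p)$ and $M_1$ defined accordingly. The derivative of (1.1) at $x(p)$ in the direction $z-x(p)$ is then nonnegative. So (2.1) holds with "$\le$", which is all that was used. Both lemmas remain valid, and $x(p)$ converges to the unique solution of (1.2), as is known from [5].

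The assertion about $\operatorname{ri}M_1$ can fail in this setting. Take $A=I$, $y=0$, and let $C$ be the segment joining $(1,0)'$ and $(2/3,1/3)'$. Then $M_1=C$, and $x(p)$ is the second endpoint for every $p>1$.

We close with two unconstrained examples. First let $n=1$, $m=2k$, $a_j=1$ for all $j$, and $y_1\le\dots\le y_k<y_{k+1}\le\dots\le y_m$. Then $M_1=[y_k,y_{k+1}]$. Since $x^*$ is an interior point, the derivative of $f$ vanishes there. This is Jackson's equation for the median [4]:

$$\prod_{j\le k}(x^*-y_j)=\prod_{j>k}(y_j-x^*).$$

In the second example of [3, Section 5], the residuals are, up to sign,

$$b_1=6-x_1-2x_2,\quad b_2=9-2x_1-3x_2,\quad b_3=b_1+b_2-1,\quad b_4=6-2b_1-2b_2 .$$

Their sum is $5$, so $M_1$ is the two-dimensional set on which all $b_j\ge0$. At the interior point $x^*$ the gradient of $f$ vanishes, which gives $b_1b_3=b_4^2=b_2b_3$. Hence $b_1=b_2=t$, where $14t^2-47t+36=0$ and $1/2<t<3/2$. We obtain

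$$x^*=(t,\,3-t)',\qquad t=\frac{47-\sqrt{193}}{28}=1.1824127\ldots,$$

in agreement with the numerical value given in [3].
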